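# Dynamic Consistent $k$-Clustering for Every Symmetric Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** For which clustering objectives can a constant-factor approximation be maintained while only a constant number of centers change after each update? Forster and Skarlatos [SODA '25] showed that one swap per update suffices for $k$-center. We study the question for *minimum-norm $k$-clustering*, where the cost of a solution is a monotone norm of the vector of distances from the points to their closest centers.

We give a deterministic fully dynamic algorithm with constant approximation ratio and constant worst-case recourse for *every* monotone symmetric norm. Neither constant depends on the norm. The algorithm handles point updates in a metric space as well as edge updates in a graph.

Two unconditional lower bounds show the limits of this result. First, for some symmetric norm, no algorithm with one swap per update has a bounded approximation ratio. Second, without symmetry, a constant approximation ratio requires recourse polynomial in $k$, even in the amortized sense. We determine this trade-off up to a constant factor in the approximation ratio.

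## 1 Introduction

In a $k$-clustering problem we choose at most $k$ *centers* from a point set $P$ in a metric space, and every point pays the distance to its closest center. The objective combines these payments into one number. The $k$-center, $k$-median and $k$-means objectives use the $\ell_\infty$ norm, the $\ell_1$ norm and the squared $\ell_2$ norm. Other common choices are the top-$\ell$ norm, which adds up the $\ell$ largest payments, and the ordered $k$-median objective, which is a nonnegative combination of top-$\ell$ norms. All these norms are monotone and *symmetric*, meaning that they do not depend on which point makes which payment. Chakrabarty and Swamy [CS19] gave a static constant-factor approximation for every such norm. Norms without symmetry also arise [ABB+23]. An example is socially fair clustering, which minimizes the largest total payment of a group [MV21].

In *consistent* clustering, an adversary updates the input, and the algorithm must keep a good solution while changing few centers. We consider two models:

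- **Point updates.** An update inserts a point into $P$ or deletes a point from $P$.
- **Edge updates.** The set $P$ is the vertex set of a connected undirected graph with positive edge weights, and distances are shortest-path distances. An update inserts, deletes or reweights an edge, and keeps the graph connected.

If an update changes the set of centers from $S$ to $S'$, its *recourse* is $\max(|S\setminus S'|,|S'\setminus S|)$. One swap thus has recourse $1$.

### 1.1 Related Work

Lattanzi and Vassilvitskii [LV17] and Fichtenberger, Lattanzi, Norouzi-Fard and Svensson [FLNS21] bounded the total recourse under insertions. For fully dynamic $k$-center, Łącki, Haeupler, Grunau, Rozhoň and Jayaram [LHG+24] obtained a constant approximation ratio with worst-case recourse $2$. Forster and Skarlatos then reached the optimal recourse.

**Theorem 1.1 ([FS25]).** *Under point updates, a $50$-approximate $k$-center solution can be maintained deterministically with worst-case recourse $1$.*

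For $k$-median, Bhattacharya, Costa, Garg, Lattanzi and Parotsidis [BCG+24] obtained ratio $O(1/\epsilon)$ with amortized recourse $\tilde O(k^\epsilon)$. For $k$-median and $k$-means, Bhattacharya, Costa and Farokhnejad [BCF25] obtained a constant ratio with amortized recourse $O(\log^2\Delta)$, where $\Delta$ is the aspect ratio. Fan [Fan26] recently gave a randomized algorithm with a constant ratio and worst-case recourse $O((1+\log\Delta)^3)$. Work on edge updates [CFG+24, CFS26] has concentrated on update time.

**Motivation and Open Question.** The $k$-center algorithms work with a single covering radius. The $k$-median algorithms use that the cost is a sum over the points. A general norm has neither property, and we know of no earlier bound on its recourse. It has therefore been unclear whether consistency is special to a few objectives.

> *Which norms admit a constant-factor approximation with constant worst-case recourse, and is one swap per update then always enough?*

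### 1.2 Our Contributions

Our main result is that symmetry suffices.

**Theorem 1.2.** *Let $f$ be a monotone symmetric norm, given together with a deterministic static $\alpha$-approximation algorithm for minimum-norm clustering under $f$. There is a deterministic fully dynamic algorithm that, under point updates or under edge updates, maintains a set $S\subseteq P$ of at most $k$ centers such that:*

- *The set $S$ is an $O(\alpha^4)$-approximate solution.*
- *The worst-case recourse is $O(1)$.*

*The hidden constants are absolute. An update takes polynomial time plus $O(k)$ calls to the static algorithm and evaluations of $f$.*

With the static algorithm of [CS19], this is a constant-factor approximation with polynomial update time. Being deterministic, it works against an adaptive adversary. For edge updates, we know of no earlier constant bound on the worst-case recourse even for $k$-center.

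**Comparison between Theorem 1.1 and Theorem 1.2.** Our constants are large, and our recourse is not $1$. The next theorem shows that recourse $1$ is impossible in this generality.

**Theorem 1.3.** *There is a monotone symmetric norm for which no algorithm with worst-case recourse $1$ has a bounded approximation ratio. This holds for point deletions in an ultrametric, regardless of running time.*

Without symmetry, constant recourse is impossible as well.

**Theorem 1.4.** *Let $k\ge1$ and $L\ge4$ be integers, and consider point updates.*

- *There is a monotone norm for which every $(L/4)$-approximation algorithm has amortized recourse at least $k^{1/L}/(64L)$, regardless of running time.*
- *For every monotone norm, a static $\alpha$-approximation algorithm yields a fully dynamic $O(\alpha L)$-approximation algorithm with amortized recourse $O(Lk^{1/L})$.*

For example, with amortized recourse $\log^2k$ and unlimited time, the best ratio achievable for all monotone norms is $\Theta(\log k/\log\log k)$. The hard norm is a socially fair $k$-median objective with overlapping groups. The new part of Theorem 1.4 is the lower bound. The upper bound is the hierarchy of [BCG+24], which we observe works for any monotone norm.

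We do not determine the smallest recourse that works for all symmetric norms, and we leave open whether recourse $1$ is possible for $k$-median. We also do not match the $\tilde O(k)$ update time that [BCF25, Fan26] achieve for $k$-median and $k$-means.

### 1.3 Structure of the Paper

Section 2 explains the ideas, and Section 3 fixes notation and basic tools. Sections 4, 5 and 6 prove Theorems 1.2, 1.3 and 1.4, and can be read in any order.

## 2 Technical Overview

Our algorithm uses the epoch framework of [FLNS21, BCF25]. An epoch starts with a solution that leaves some centers unused, and spends them on the points that the updates touch. We also take from these works the ideas of robust centers and of charging new centers to removable ones. The gradual migration between epochs follows [Fan26]. The new ingredients are the *width* of an instance and a counting lemma (Lemma 4.8) that needs nothing from the norm beyond monotonicity and symmetry.

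### 2.1 Approximation Ratio

Let $\mathrm{OPT}_j$ be the optimal cost with $j$ centers. An epoch of $\Theta(m)$ updates is safe if $\mathrm{OPT}_{k-m}$ and $\mathrm{OPT}_{k+m}$ are within a constant factor. For $k$-median it is enough to test whether removing centers is cheap, by the double-sided stability lemma of [BCF25]. This fails for other norms. For $k$-center on $k+1$ equidistant points, removing all but one center is free, while one extra center reduces the cost to zero.

We instead grow a window around $k$ in both directions until the optimal costs at its two ends differ by a large constant factor. The radius $m$ of this window is the width. Strictly inside the window the optimum is nearly constant, which gives the approximation ratio. The jump across the whole window will give the recourse bound.

### 2.2 State of the Algorithm

Each epoch has a *reference set* $T$, which is a good solution with up to $k+m$ centers, and a *core* $U\subseteq T$ with $k-m+1$ centers. Both are derived from fresh static solutions, so errors do not accumulate. The core omits fewer than $2m$ points of $T$. It is therefore enough to make consecutive reference sets differ in $O(m)$ points.

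### 2.3 Recourse

A center is robust if no small ball near it holds most of the points in its surroundings. A robust center can stand in for any nearby center at a constant-factor loss. The reason is that the points which suffer from the exchange can be matched to equally many points that were already paying a comparable amount. Such matching arguments are our only use of symmetry.

We replace each center of the new static solution by a nearby old center whenever that center is still robust. Apart from $O(m)$ exceptions, a center that cannot be replaced turns out to be cheap to remove. If there were many such centers, then $k-O(m)$ centers would be almost as good as $k+m$. This contradicts the jump across the window. The argument compares only two consecutive epochs, so the aspect ratio does not enter the bound.

### 2.4 Lower Bounds

If the adversary always deletes a center, an algorithm with recourse $1$ can never close any other center. We build a symmetric norm under which a set of clusters is cheap to close only if it lies close to one path in a tree. The adversary then chooses the path through clusters that the algorithm has kept open.

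Without symmetry, the norm can dictate which point of a cluster should be its center. We let this preference alternate on $L$ time scales. Following any one scale costs large recourse, and every scale that is ignored adds the optimal cost once more.

## 3 Preliminaries

An *instance* $I=(P,d)$ consists of a metric $d$ on a ground set $X$ and a finite nonempty set $P\subseteq X$. We write $d(p,S)=\min_{s\in S}d(p,s)$, with $d(p,\emptyset)=\infty$, and $B(x,r)=\{p\in P: d(p,x)\le r\}$. Distances to deleted points remain available. Ties are broken by a fixed order on $X$, such as the order of first appearance.

A norm $f$ on finitely supported vectors indexed by $X$ is *monotone* if $f(x)\le f(y)$ whenever $|x|\le|y|$ coordinatewise. It is *symmetric* if it is invariant under permutations of the coordinates.

**Definition 3.1 (Minimum-norm $k$-clustering).** For a finite nonempty $S\subseteq X$, let $\mathrm{cost}_I(S)=f\big((d(p,S))_{p\in P}\big)$, where the coordinates outside $P$ are zero. The goal is to find $S\subseteq P$ with $|S|\le k$ of minimum cost.

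Let $\mathrm{OPT}_j(I)$ be the infimum of $\mathrm{cost}_I(S)$ over all $S\subseteq X$ with $1\le|S|\le j$, and let $\mathrm{OPT}_j(I)=\infty$ for $j\le0$. Allowing centers outside $P$ here only strengthens our upper bounds. We omit $I$ when it is clear.

**Lemma 3.2 (Charging).** *Let $f$ be monotone and symmetric, and let $x,y\ge0$. Suppose that each coordinate $p$ in the support of $x$ is charged to a coordinate $q$ with $x_p\le\lambda y_q$, and that no coordinate is charged more than twice. Then $f(x)\le2\lambda f(y)$.*

*Proof.* Split the support of $x$ into two parts on which the charging is injective. After a permutation, the restriction of $x$ to either part is coordinatewise at most $\lambda y$. ∎

The next definition captures both update models.

**Definition 3.3.** Instances $(P,d)$ and $(P',d')$ *agree outside* a finite set $Z\subseteq X$ if $P\setminus Z=P'\setminus Z$ and $d(x,S\cup Z)=d'(x,S\cup Z)$ for all $x\in X$ and all finite $S\subseteq X$.

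An update *touches* the inserted or deleted point, or the two endpoints of the updated edge. The instances before and after the update agree outside the touched points. For an edge update, this holds because a shortest path to $S\cup Z$ ends at its first vertex in that set, and so does not use the updated edge. Consequently, instances that are $t$ updates apart agree outside the at most $2t$ touched points.

**Observation 3.4.** *Suppose that $I$ and $I'$ agree outside $Z$.*

1. *We have $\mathrm{cost}_{I'}(S\cup Z)\le\mathrm{cost}_I(S)$ for every $S$. Hence $\mathrm{OPT}_{j+z}(I')\le\mathrm{OPT}_j(I)$ for all $j$ and all $z\ge|Z|$.*
2. *The distance $d(x,Z)$ is the same in both instances. If $r<d(x,Z)$, then so are the ball $B(x,r)$ and the distances from $x$ to its points.*

*Proof.* The set $S\cup Z$ has the same cost vector in both instances, which gives the first claim. For the second, apply Definition 3.3 with $S=\emptyset$ and with singletons $S$. ∎

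### 3.1 Static Algorithms and Projections

A *projection* of a set $Q$ onto a set $T$ consists of a closest point of $T$ for each point of $Q$. The following bound is standard (see, e.g., [CKY06]).

**Lemma 3.5.** *If $U$ contains a projection of $Q$ onto $T$, then $\mathrm{cost}(U)\le\mathrm{cost}(T)+2\,\mathrm{cost}(Q)$ for every monotone norm.*

*Proof.* If $q\in Q$ is closest to $p$, then $d(p,U)\le d(p,q)+d(q,T)\le2d(p,Q)+d(p,T)$. ∎

Taking $T=P$ shows that restricting the centers to $P$ loses a factor of at most $2$. After doubling $\alpha$, we may thus assume a procedure $\mathrm{Static}(I,j)$ that returns at most $j$ points of $P$ with cost at most $\alpha\,\mathrm{OPT}_j(I)$.

**Theorem 3.6 ([CS19]).** *Let $f$ be a monotone symmetric norm, given by oracles that evaluate $f$ and maximize a linear function over its unit ball. Then minimum-norm $k$-clustering has a deterministic polynomial-time $O(1)$-approximation algorithm.*

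Our algorithms internally maintain a set $A\subseteq X$ that may contain deleted points. As in [BCG+24], such a set can be turned into a subset of $P$ at a constant loss. We use the following rule. The points of $A$ take turns in the fixed order, and each takes its closest point of $P$ that is still available, if there is one. Let $\Pi(A,P)$ be the set of taken points.

**Lemma 3.7.** *We have $|\Pi(A,P)|\le|A|$ and $\mathrm{cost}(\Pi(A,P))\le2\,\mathrm{cost}(A)$. In a fixed metric, adding or removing one point of $A$ or of $P$ changes $\Pi(A,P)$ with recourse at most $1$. If $A\subseteq P$, then $\Pi(A,P)=A$.*

*Proof.* The point of $P$ closest to $a\in A$ is taken by $a$ or earlier, so Lemma 3.5 gives the cost bound. The size bound and the last claim are immediate.

For the recourse, compare two runs in which the first has the same available points as the second, plus one extra point $x$. In the next turn, either both runs take the same point, or the first takes $x$. In the latter case, the point taken by the second run, if any, becomes the new extra point. So the available sets differ in at most one point until the end. Adding a point to $P$ creates this situation at the start, and adding a point to $A$ creates it after that point's turn. In both cases, the taken set gains at most one point and loses at most one. ∎

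## 4 Fully Dynamic Consistent Clustering for Symmetric Norms

In this section we prove Theorem 1.2. Fix a monotone symmetric norm, and set
$$\Gamma=3\cdot10^6\alpha,\qquad \Lambda=\alpha^2\Gamma,\qquad \gamma=202\alpha+2\alpha\Lambda=O(\alpha^4).$$

**Definition 4.1 (Width).** An integer $m\ge1$ is a *width* of an instance if
$$\mathrm{OPT}_{k-m+1}\le\Lambda\cdot\mathrm{OPT}_{k+m-1}\tag{W1}$$
and
$$\mathrm{OPT}_{k-m}>\Gamma\cdot\mathrm{OPT}_{k+m}.\tag{W2}$$

Condition (W1) implies $m\le k$, and it remains true when $m$ decreases. Condition (W2) remains true when $m$ increases.

For a point $c$ of a set $T$, let $\sigma_T(c)=d(c,T\setminus\{c\})$.

**Definition 4.2 (Robustness).** Let $c,o\in P$ be at distance $\delta>0$. The point $o$ *dominates* $c$ if
$$|B(o,\delta/100)|>\tfrac12\,|B(c,100\delta)|.$$
The point $c$ is *$R$-robust* if no point of $B(c,R)$ dominates it. A set $T\subseteq P$ is *robust* if $|T|=1$ or every $c\in T$ is $(\sigma_T(c)/2000)$-robust.

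The algorithm works in epochs. For the first instance $I$ of each epoch, it computes an integer $m$, a reference set $T$ and a core $U$ that satisfy three invariants.

- **Invariant 1:** The integer $m$ is a width of $I$.
- **Invariant 2:** The set $T$ is robust in $I$, $\;k-m<|T|\le k+m$, and $\mathrm{cost}_I(T)\le202\alpha\,\mathrm{OPT}_{k+m}(I)$.
- **Invariant 3:** We have $U\subseteq T$, $\;|U|=k-m+1$, and $\mathrm{cost}_I(U)\le\gamma\,\mathrm{OPT}_{k+m-1}(I)$.

The next epoch starts after $t=\lceil m/8\rceil$ updates. We write $I^-,m^-,t^-,T^-,U^-$ for the objects of the previous epoch, and $Z^-$ for the set of points touched between $I^-$ and $I$. Thus $|Z^-|\le2t^-$.

### 4.1 Fully Dynamic Algorithm

We first describe four operations, all performed on the instance $I$, and then combine them.

**Width Operation.** Let $v_j=\mathrm{cost}(\mathrm{Static}(I,j))$ for $1\le j\le2k$, and let $v_0=\infty$. Find the smallest $m^*\ge1$ with $v_{k-m^*}>\alpha\Gamma v_{k+m^*}$. Such a value exists, because $m^*=k$ qualifies. Return the integer closest to $m^*$ in the interval
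$$\big[\max(1,\,m^--2t^-),\;m^-+2t^-\big].$$

**Robustifying Operation.** The input is a point $a\in P$ and a radius $R>0$. As in [MP03, FLNS21], we descend through balls of decreasing radius. For $i\ge0$ let $r_i=R/10^{i+1}$, and call $o\in P$ *$i$-heavy* if $|B(o,r_i)|>\frac12|B(o,41r_i)|$. Set $c_0=a$. If $B(c_i,20r_i)$ contains an $i$-heavy point, let $c_{i+1}$ be the one closest to $c_i$. Otherwise let $c_{i+1}=c_i$. The sequence is constant once $20r_i$ is below the smallest distance in $P$. Return its final value.

**Repairing Operation.** The input is the old reference set $T^-$ and a set $O\subseteq P$. If $|O|=1$, return $O$. Otherwise, for each $a\in O$ let $R(a)=\sigma_O(a)/1000$, and choose a point $c(a)$ as follows.

- C1. If some point of $T^-\cap B(a,R(a))$ is $R(a)$-robust in $I$, let $c(a)$ be such a point.
- C2. Otherwise, let $c(a)$ be the result of the Robustifying Operation on $a$ and $R(a)$.

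Return $T=\{c(a):a\in O\}$.

**Migrating Operation.** The input is two sets $V$ and $U$. Start with $H_0=V$. First replace the points of $V\setminus U$, one per step, by their closest points in $U$, which may already be present. Then add the missing points of $U$, one per step. Return the resulting sequence $H_0,\dots,H_s=U$.

#### 4.1.1 Preprocessing Phase

The first epoch starts on the initial instance. It runs `StartEpoch` of Algorithm 1 with $m=m^*$ and $T^-=\emptyset$. No migration is needed, so $s=0$ and $H_0=U$. The initial output is $U$.

#### 4.1.2 Updates

During an epoch, the algorithm moves along the migration sequence at constant speed. It also keeps open the set $Z$ of points touched since the epoch began.

**Algorithm 1: fully dynamic consistent minimum-norm clustering**

```
Procedure StartEpoch()                    // I is the current instance
    m ← Width Operation;   t ← ⌈m/8⌉
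    O ← Static(I, k+m)
    T ← Repairing Operation on T⁻ and O
    U ← k−m+1 points of T that contain a projection
        of Static(I, k−m+1) onto T
    (H_0, …, H_s) ← Migrating Operation from V = U⁻ ∪ Z⁻ to U
    i ← 0;   Z ← ∅

Procedure Update()
    add the touched points to Z;   i ← i+1
    if i = t then
        (m⁻, t⁻, T⁻, U⁻, Z⁻) ← (m, t, T, U, Z)
        StartEpoch()
    A ← H_{⌈(i+1)s/t⌉} ∪ Z
    output S = Π(A, P)
```

### 4.2 Analysis of the Fully Dynamic Algorithm

We prove the invariants by induction on the epochs. We then bound the difference between consecutive reference sets, and finally deduce the theorem.

#### 4.2.1 Proof of Invariant 1

**Lemma 4.3.** *The integer $m$ is a width of $I$.*

*Proof.* We first show that $m^*$ is a width. Condition (W2) holds because
$$\mathrm{OPT}_{k-m^*}\ge v_{k-m^*}/\alpha>\Gamma v_{k+m^*}\ge\Gamma\,\mathrm{OPT}_{k+m^*}.$$
Condition (W1) is trivial if $m^*=1$. Otherwise, the minimality of $m^*$ gives
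$$\mathrm{OPT}_{k-m^*+1}\le v_{k-m^*+1}\le\alpha\Gamma v_{k+m^*-1}\le\Lambda\,\mathrm{OPT}_{k+m^*-1}.$$
This settles the first epoch, and every epoch in which $m^*$ lies in the interval.

Let $z=2t^-$. The upper end $m^-+z$ of the interval satisfies (W2) in $I$, since Observation 3.4 and the induction hypothesis give
$$\mathrm{OPT}_{k-m^--z}(I)\ge\mathrm{OPT}_{k-m^-}(I^-)>\Gamma\,\mathrm{OPT}_{k+m^-}(I^-)\ge\Gamma\,\mathrm{OPT}_{k+m^-+z}(I).$$
The lower end satisfies (W1) in $I$. This is trivial if it equals $1$, and otherwise
$$\mathrm{OPT}_{k-m^-+1+z}(I)\le\mathrm{OPT}_{k-m^-+1}(I^-)\le\Lambda\,\mathrm{OPT}_{k+m^--1}(I^-)\le\Lambda\,\mathrm{OPT}_{k+m^--1-z}(I).$$
If $m^*$ is above the interval, the upper end inherits (W1) from $m^*$. If $m^*$ is below the interval, the lower end inherits (W2) from $m^*$. ∎

#### 4.2.2 Proof of Invariants 2 and 3

**Lemma 4.4.** *The point $c$ returned by the Robustifying Operation satisfies $d(a,c)\le3R$, is $R$-robust, and is not dominated by $a$.*

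*Proof.* Summing the step lengths gives $d(c_i,c)\le30r_i$ for all $i$. In particular, $d(a,c)\le3R$ and $d(c_{i+1},c)\le3r_i$. We use two facts.

(a) *Two $i$-heavy points within distance $40r_i$ are within distance $2r_i$.* Otherwise their balls of radius $r_i$ are disjoint, and both lie in the ball of radius $41r_i$ around either point. Then each of the two balls has more points than the other.

(b) *If $o$ dominates $c$ at distance $\delta$, and $\delta/100\le r_i\le\delta$, then $o$ is $i$-heavy.* Indeed, $B(o,r_i)\supseteq B(o,\delta/100)$ and $B(o,41r_i)\subseteq B(c,100\delta)$.

Suppose that $o$ dominates $c$ at distance $\delta\le R$. Choose $i\ge0$ with $r_i<\delta\le10r_i$. By (b), the point $o$ is both $i$-heavy and $(i+1)$-heavy. Moreover, $d(o,c_{i+1})\le13r_i$. The point $c_{i+1}$ is $i$-heavy, since otherwise $c_{i+1}=c_i$ and $o$ would have been a candidate in step $i$.

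By (a), $d(o,c_{i+1})\le2r_i=20r_{i+1}$, so $o$ is a candidate in step $i+1$. Hence $c_{i+2}$ is $(i+1)$-heavy and within distance $40r_{i+1}$ of $o$. By (a) again, $d(o,c_{i+2})\le2r_{i+1}$. This gives $\delta\le5r_{i+1}<r_i$, a contradiction. So $c$ is $R$-robust.

Finally, suppose that $a$ dominates $c$. Then $10r_0=R<d(a,c)\le30r_0$, so $a$ is $0$-heavy by (b). Hence $c_1=a$ and $d(a,c)\le3r_0$, a contradiction. ∎

Suppose $|O|\ge2$. For $a\in O$, define the *region* $N(a)=\{x\in X:d(x,a)<\sigma_O(a)/2\}$. Every point of $N(a)$ has $a$ as its unique closest point in $O$, so the regions are disjoint. We call $p\in P$ a *client* of its closest point in $O$.

**Lemma 4.5.** *The set $T$ returned by the Repairing Operation is robust, has size $|O|$, and satisfies $\mathrm{cost}(T)\le202\,\mathrm{cost}(O)$.*

*Proof.* Assume $|O|\ge2$. In both cases C1 and C2, the point $c(a)$ is within distance $3R(a)$ of $a$, is $R(a)$-robust, and is not dominated by $a$. In particular $c(a)\in N(a)$, so $|T|=|O|$.

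Let $b$ be the point of $O\setminus\{a\}$ closest to $a$. Since $\sigma_O(b)\le\sigma_O(a)$, we have
$$\sigma_T(c(a))\le d(c(a),c(b))\le2\sigma_O(a)=2000R(a).$$
Thus $T$ is robust.

For the cost, fix $a\in O$, and write $c=c(a)$ and $\delta=d(a,c)$. Let $p$ be a client of $a$. If $\delta=0$ or $d(p,a)>\delta/100$, then $d(p,T)\le101\,d(p,O)$, and we charge $p$ to itself.

The remaining clients of $a$ form the ball $B(a,\delta/100)$, and each has $d(p,T)\le1.01\delta$. We have $B(a,\delta/100)\subseteq B(c,100\delta)\subseteq N(a)$. Since $a$ does not dominate $c$, we can charge these clients injectively to $B(c,100\delta)\setminus B(a,\delta/100)$. Every point $q$ of that set has $d(q,O)=d(q,a)>\delta/100$.

No point is charged more than twice, so Lemma 3.2 applies with $\lambda=101$. ∎

**Lemma 4.6.** *Invariants 2 and 3 hold.*

*Proof.* By (W2), $\mathrm{cost}(O)\le\alpha\,\mathrm{OPT}_{k+m}<\mathrm{OPT}_{k-m}$, so $|O|>k-m$. Invariant 2 now follows from Lemma 4.5. In particular, $T$ has enough points to choose $U$. By Lemma 3.5 and (W1),
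$$\mathrm{cost}(U)\le\mathrm{cost}(T)+2\alpha\,\mathrm{OPT}_{k-m+1}\le(202\alpha+2\alpha\Lambda)\,\mathrm{OPT}_{k+m-1}.\qquad∎$$

#### 4.2.3 Analysis of the Recourse

The guarantee of the Migrating Operation appears in [Fan26]. We include the short proof.

**Lemma 4.7.** *We have $s\le|V\triangle U|$. Every set $H$ of the sequence satisfies $|H|\le\max(|V|,|U|)$ and $\mathrm{cost}(H)\le2\,\mathrm{cost}(V)+\mathrm{cost}(U)$.*

*Proof.* Each step reduces the symmetric difference with $U$. The size does not grow in the first stage, and all sets of the second stage are subsets of $U$. For every $v\in V$, the set $H$ contains $v$ or its closest point in $U$. If $v\in V$ is closest to $p$, then $d(p,H)\le d(p,v)+d(v,U)\le2d(p,V)+d(p,U)$. ∎

The next lemma is the main step of the analysis. It says that the Repairing Operation creates many new centers only if a much smaller solution is cheap.

**Lemma 4.8.** *Let $I^-$ and $I$ agree outside $Z$, and let $T^-$ be robust in $I^-$. Let $T$ be the result of the Repairing Operation on $T^-$ and $O$. If an integer $j$ satisfies*
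$$\mathrm{OPT}_j(I)>13000\,\big(\mathrm{cost}_I(O)+\mathrm{cost}_{I^-}(T^-)\big),$$
*then*
$$|T\setminus T^-|\le|T^-|-|O|+2|Z|+4(|O|-j).$$

*Proof.* The hypothesis implies $j<|O|$, so the claim is trivial if $|O|=1$. Assume $|O|\ge2$. Distances and balls refer to $I$ unless stated otherwise. Give each $a\in O$ the first of the following types that applies, if any.

1. *Touched:* the region $N(a)$ contains a point of $Z$.
2. *Far:* $d(a,T^-)>R(a)$.
3. *Crowded:* the region $N(a)$ contains at least two points of $T^-$, or $|T^-|=1$.
4. *Unstable:* the unique point $c\in N(a)\cap T^-$ is not $R(a)$-robust in $I$.

If $a$ has none of the first three types, then this point $c$ exists and is within distance $R(a)$ of $a$. It belongs to $P$, because it is not in $Z$. Hence a center without a type falls into case C1. Writing $n_1,\dots,n_4$ for the numbers of centers of each type, we get $|T\setminus T^-|\le n_1+n_2+n_3+n_4$.

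The regions are disjoint, so $n_1\le|Z|$. Each of the $|O|-n_1-n_2$ centers that are neither touched nor far has a point of $T^-$ in its region. It follows that $n_3\le|T^-|-(|O|-n_1-n_2)+1$, where the last term covers the case $|T^-|=1$. Therefore
$$|T\setminus T^-|\le|T^-|-|O|+2|Z|+2(n_2+n_4)+1.\tag{1}$$

**Removing far and unstable centers.** Properly $2$-color a minimum spanning tree of $O$. Every $a\in O$ has an incident tree edge of length $\sigma_O(a)$. Let $D$ be the set of far and unstable centers in the color class that has more of them. Then $|D|\ge(n_2+n_4)/2$, and every $a\in D$ has a point of $O\setminus D$ at distance $\sigma_O(a)$.

Define $x_p=\sigma_O(a)$ if $p$ is a client of some $a\in D$, and $x_p=0$ otherwise. Then
$$\mathrm{cost}_I(O\setminus D)\le\mathrm{cost}_I(O)+f(x).$$
We charge $x$ to the vector $y$ with $y_p=d(p,O)+d(p,T^-\cup Z)$ for $p\in P$. By Observation 3.4, $f(y)\le\mathrm{cost}_I(O)+\mathrm{cost}_{I^-}(T^-)$. Fix $a\in D$ and write $\sigma=\sigma_O(a)$.

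**The center $a$ is far.** Since $a$ is not touched, $d(a,T^-\cup Z)>\sigma/1000$. By the triangle inequality, every client $p$ of $a$ has $y_p>\sigma/1000$. We charge $p$ to itself.

**The center $a$ is unstable.** The point $c$ satisfies $d(a,c)\le\sigma/1000$, and some $o\in P$ dominates it at a distance $\delta\le\sigma/1000$. The set $W=(T^-\setminus\{c\})\cup Z$ lies outside $N(a)$, so
$$d(c,W)\ge0.499\sigma\qquad\text{and}\qquad d(o,W)\ge0.498\sigma.$$
Both distances exceed $100\delta$. By Observation 3.4, the distance $d(c,o)$ and the balls $B(c,100\delta)$ and $B(o,\delta/100)$ are the same in $I^-$. So $o$ dominates $c$ in $I^-$ as well.

By Definition 3.3, the distance $d(c,W)$ is also the same in $I^-$. Hence $\sigma_{T^-}(c)\ge0.499\sigma$ in $I^-$. Since $T^-$ is robust in $I^-$, we conclude that
$$\delta>0.499\sigma/2000>\sigma/5000.$$

A client $p$ of $a$ outside $B(c,100\delta)$ has $y_p\ge d(p,a)\ge\sigma/50-\sigma/1000>\sigma/1000$, and we charge it to itself.

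The ball $B(o,\delta/100)$ contains more than half of $B(c,100\delta)$. We can thus charge the points of $B(c,100\delta)$ to the points of $B(o,\delta/100)$, using each at most twice. Every $q\in B(o,\delta/100)$ has $d(q,c)\ge0.99\delta$ and $d(q,W)\ge\delta$. Hence $y_q\ge0.99\delta>\sigma/6000$.

**Conclusion.** All charges between different points stay inside a ball $B(c,100\delta)\subseteq N(a)$, and no other charge enters this ball. So no point is charged more than twice. Lemma 3.2 gives $f(x)\le12000f(y)$, and therefore
$$\mathrm{cost}_I(O\setminus D)\le13000\,\big(\mathrm{cost}_I(O)+\mathrm{cost}_{I^-}(T^-)\big)<\mathrm{OPT}_j(I).$$
This forces $|O|-|D|\ge j+1$. Hence $n_2+n_4\le2(|O|-j-1)$, and the claim follows from (1). ∎

We record two elementary bounds. For every integer $m\ge1$ we have $2(\lceil m/8\rceil-1)\le(m-1)/4$, and for $m\ge4$ we have $2\lceil m/8\rceil\le m/2$. The second bound and the interval in the Width Operation imply $m\ge m^-/3$.

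**Lemma 4.9.** *In every epoch, $s=O(t)$.*

*Proof.* In the first epoch $s=0$. In a later epoch, let $M=m^-+2t^-$. Then $m$, $m^-$ and $|Z^-|$ are at most $M$, and $M\le3m^-\le9m\le72t$.

Condition (W2) for the two epochs, together with Observation 3.4 and Invariant 2, gives
$$\mathrm{OPT}_{k-M}(I)\ge\mathrm{OPT}_{k-m}(I)>\frac{\Gamma}{\alpha}\,\mathrm{cost}_I(O),$$
$$\mathrm{OPT}_{k-M}(I)\ge\mathrm{OPT}_{k-m^-}(I^-)>\frac{\Gamma}{202\alpha}\,\mathrm{cost}_{I^-}(T^-).$$
Since $\Gamma\ge13000\cdot203\alpha$, Lemma 4.8 applies with $Z=Z^-$ and $j=k-M$. The sizes $|T|=|O|$ and $|T^-|$ lie in $(k-M,k+M]$. We obtain $|T\setminus T^-|\le12M$, and hence $|T^-\setminus T|\le14M$.

Each core omits at most $2M$ points of its reference set. For $V=U^-\cup Z^-$, it follows that
$$|V\triangle U|\le|Z^-|+|T^-\setminus U^-|+|T^-\triangle T|+|T\setminus U|\le31M.$$
By Lemma 4.7, $s\le31\cdot72\,t$. ∎

#### 4.2.4 Analysis of the Approximation Ratio and Finishing the Proof of Theorem 1.2

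**Lemma 4.10.** *At all times, $|A|\le k$ and $\mathrm{cost}_J(A)\le3\gamma\,\mathrm{OPT}_k(J)$, where $J$ is the current instance.*

*Proof.* Let $I$ be the first instance of the current epoch. It agrees with $J$ outside $Z$, and $|Z|\le2(t-1)\le(m-1)/4$. By Invariant 3 and Observation 3.4,
$$|U|+|Z|\le k\qquad\text{and}\qquad\mathrm{cost}_I(U)\le\gamma\,\mathrm{OPT}_{k+m-1}(I)\le\gamma\,\mathrm{OPT}_k(J).$$
In the first epoch, and whenever $t=1$, we have $A=U\cup Z$. The claim then follows from $\mathrm{cost}_J(U\cup Z)\le\mathrm{cost}_I(U)$.

Otherwise $m\ge9$, which forces $m^-\ge7$. Then $|Z^-|\le2t^-\le m^-/2$ and $m\le3m^-/2$. Hence $|Z^-|+|Z|<m^-/2+3m^-/8$, so $|Z^-|+|Z|\le m^--1$. The instances $I^-$ and $J$ agree outside $Z^-\cup Z$. By Invariant 3 for the previous epoch, the set $V=U^-\cup Z^-$ satisfies $|V|+|Z|\le k$ and
$$\mathrm{cost}_I(V)\le\mathrm{cost}_{I^-}(U^-)\le\gamma\,\mathrm{OPT}_{k+m^--1}(I^-)\le\gamma\,\mathrm{OPT}_k(J).$$
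Now $A=H\cup Z$ for a set $H$ of the migration sequence, and $\mathrm{cost}_J(A)\le\mathrm{cost}_I(H)$. Both claims follow from Lemma 4.7. ∎

*Proof of Theorem 1.2.* By Lemmas 4.10 and 3.7, the output $S=\Pi(A,P)$ has at most $k$ points and is a $6\gamma$-approximate solution, where $\gamma=O(\alpha^4)$.

Within an epoch, an update adds at most two points to $Z$ and advances the migration by at most $\lceil s/t\rceil$ steps. The same accounting holds when a new epoch starts. Indeed, the last set $A$ of the old epoch, together with the newly touched points, is exactly $H_0=U^-\cup Z^-$. A migration step adds at most one point and removes at most one. By Lemma 4.9, every update therefore changes $A$ in $O(1)$ points.

Under point updates, Lemma 3.7 now bounds the recourse of $S$ by $O(1)$. Under edge updates we have $A\subseteq P$, so $S=A$.

The start of an epoch uses $O(k)$ calls to the static algorithm and evaluations of $f$. The Robustifying Operation runs for a number of steps logarithmic in the aspect ratio, which is polynomial in the input length. All other steps take polynomial time. ∎

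## 5 A Lower Bound for One Swap per Update

In this section we prove Theorem 1.3 in the following quantitative form.

**Theorem 5.1.** *There is a monotone symmetric norm $f$ with the following property. For every integer $m\ge4$ there is an ultrametric instance with $k=m^{O(m)}$ on which, under point deletions, every algorithm with worst-case recourse $1$ has approximation ratio at least $m/3$.*

### 5.1 The Norm and the Instance

A symmetric norm cannot tell individual points apart, but it can tell apart blocks of equal entries whose lengths are very different. This device is familiar from Banach space theory [Lin72]. We use it to encode a tree.

**The norm.** For each $m\ge4$, take a complete rooted tree of depth $m$ in which every inner node has $m(m+2)$ children. Let $V_m$ be its set of non-root nodes, and put $h_v=m$ for $v\in V_m$. An *antichain* is a subset of some $V_m$ in which no node is an ancestor of another.

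We choose a positive integer $a_v$ for each node of each tree such that
$$\sum_v a_v^{-1/2}\le1\qquad\text{and}\qquad\sum_{(u,v):\,u\ne v}\varepsilon_{uv}\le1,\qquad\text{where }\ \varepsilon_{uv}=h_uh_v\frac{\min(a_u,a_v)}{\sqrt{a_ua_v}}.$$
To do so, enumerate the nodes and choose each value sufficiently large compared with the previous ones.

Let $\mathrm{Top}_\ell(x)$ be the sum of the $\ell$ largest absolute values in a finitely supported sequence $x$. Define
$$g_v(x)=\frac{\mathrm{Top}_{h_va_v}(x)}{\sqrt{a_v}}\qquad\text{and}\qquad f(x)=\sup_{\text{antichains }Q}\ \sum_{v\in Q}g_v(x).$$
The function $f$ is a supremum of monotone symmetric norms, and $f(x)\le\|x\|_1$. So it is a monotone symmetric norm.

A *block of type $u$* is a vector with $n_u\le h_ua_u$ nonzero entries, all equal to $1/\sqrt{a_u}$.

**Lemma 5.2.** *Let $\pi\subseteq V_m$ be the set of non-root nodes of a root-to-leaf path. If $x$ is a sum of one block of each type $u\in\pi$, then $f(x)\le1+\max_{u\in\pi}n_u/a_u$.*

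*Proof.* On a block of type $u$, the norm $g_u$ equals $n_u/a_u$, and $g_v$ is at most $\varepsilon_{uv}$ for $v\ne u$. An antichain contains at most one node of $\pi$. The claim follows from the triangle inequality. ∎

**The instance.** Fix $m$. For each $v\in V_m$, create two *clouds* $X_v$ and $Y_v$ of $ma_v$ points each. The distance between two distinct points is:

- $\eta$, if they are in the same cloud;
- $1/\sqrt{a_v}$, if one is in $X_v$ and the other in $Y_v$;
- $K$, if they belong to different nodes.

We choose $\eta$ smaller than all other distances and at most $1/|P|$. We choose $K\ge1$ so large that a single entry $K$ has norm at least $m(m+2)$. This defines an ultrametric. Let $k=2|V_m|-m$.

The adversary will delete only points of the clouds $Y_v$, and will keep $|Y_v|\ge a_v$. For a path $\pi$ as in Lemma 5.2, consider the solution with one center in every cloud except the $m$ clouds $Y_u$ with $u\in\pi$. The entries equal to $\eta$ contribute at most $1$ to its cost. Hence, at all times, the optimal cost is at most
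$$2+\max_{u\in\pi}|Y_u|/a_u\;\le\;m+2.\tag{2}$$

### 5.2 Analysis of the Adversary

*Proof of Theorem 5.1.* Suppose that an algorithm has worst-case recourse $1$ and ratio less than $m/3$. By (2), its cost is always less than $m(m+2)$. So it always has a center in $X_v\cup Y_v$ for every $v\in V_m$.

Call $v$ *open* if both of its clouds contain a center, and *closed* otherwise. Let $x$ be the cost vector of the algorithm. If $v$ is closed, all points of one of its clouds pay $1/\sqrt{a_v}$. Thus $g_v(x)\ge1$, and $g_v(x)\ge m$ if no point of $Y_v$ has been deleted. The $m(m+2)$ children of an inner node form an antichain, so at least one of them is always open.

The adversary starts at the root. As long as the current node has an open child $v$ with $|Y_v|>a_v$, it deletes a center that lies in $Y_v$. When this process stops, some child $v$ is open, and this child has $|Y_v|=a_v$. The adversary moves to $v$ and repeats. After $m$ moves it has built a path $\pi$ to a leaf.

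Every update deletes a center, and this uses up the one removal that the algorithm is allowed. Hence no other center is ever removed. The clouds of a node are not touched after the adversary moves to it, so all nodes of $\pi$ are open at the end.

By (2), the final optimal cost is at most $3$, so the algorithm has cost less than $m$. It has at most $2|V_m|-m$ centers, and every node has at least one. So at least $m$ nodes are closed. Each closed node has lost a point, since otherwise the cost would be at least $m$. Each closed node therefore lies outside $\pi$ and is a child of the root or of a node of $\pi$. Such nodes form an antichain. Thus $f(x)\ge m$, a contradiction. ∎

## 6 Consistent Clustering for Norms without Symmetry

In this section we prove the two parts of Theorem 1.4.

### 6.1 Lower Bound

An adversary that always deletes a center forces amortized recourse $1$, so we may assume $k^{1/L}\ge4$. Let $q$ be the largest even integer with $2q^L\le k$. Then $q\ge2$ and $q\ge k^{1/L}/4$.

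**The updates.** The point set consists of *pairs* and *singletons*. The two points of a pair are numbered $0$ and $1$ and are at distance $1$. All other distances are $L$. For $1\le i\le L$ there are $q^i$ pairs of *class* $i$. We add singletons so that the total number of pairs and singletons is $k$.

The updates come in rounds $\tau=0,1,2,\dots$. In every round $\tau>0$ divisible by $q^i$, the pairs of class $i$ are deleted and replaced by new pairs. This takes $4q^i$ updates. Hence the first $n$ rounds contain at most $4Ln$ updates. We examine solutions only at the ends of rounds.

**The norm.** The *intended solution* of round $\tau$ consists of the singletons and, from each pair of class $i$, the point numbered $\lfloor\tau/q^{i-1}\rfloor\bmod2$. For a point $p$, let $W(p)$ be the set of rounds in which $p$ is present but not in the intended solution. A *group* is a set of at most $L$ points whose sets $W(p)$ are pairwise disjoint. Define
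$$f(x)=\max_{\text{groups }G}\ \sum_{p\in G}|x_p|.$$
Every single point is a group, so $f$ is a monotone norm with $f\ge\|\cdot\|_\infty$. In the intended solution of any round, at most one point of each group pays, and it pays $1$. So the optimal cost is at most $1$.

**Analysis.** An $(L/4)$-approximate solution has cost at most $L/4$. It therefore has a center in every pair and at every singleton, and so exactly one in each. Call a class *stale* in round $\tau$ if, in one of its pairs, the intended center is not a center of the algorithm.

**Lemma 6.1.** *In every round, at most $L/4$ classes are stale.*

*Proof.* For each class $i$ that is stale in round $\tau$, pick an intended center $p_i$ of that class which the algorithm has not opened. This point pays $1$. Every round $\tau'\in W(p_i)$ satisfies
$$\lfloor\tau'/q^i\rfloor=\lfloor\tau/q^i\rfloor\qquad\text{and}\qquad\lfloor\tau'/q^{i-1}\rfloor\ne\lfloor\tau/q^{i-1}\rfloor.$$
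For a given $\tau'$, these conditions hold for at most one $i$. So the points $p_i$ form a group, and the cost is at least the number of stale classes. ∎

Let $n$ be any positive multiple of $q^L$. By Lemma 6.1, some class $i$ is stale in at most a quarter of the first $n$ rounds. Divide these rounds into consecutive *periods* of length $2q^{i-1}$. Since $q$ is even, the pairs of class $i$ are the same in all rounds of a period. Their intended centers switch between its two halves.

At most half of the periods have a half in which class $i$ is always stale. Every other period has, in each half, a round in which class $i$ is not stale. Between these two rounds, the algorithm removes a center from each of the $q^i$ pairs. The total recourse is thus at least
$$\frac12\cdot\frac{n}{2q^{i-1}}\cdot q^i=\frac{nq}{4}.$$
Dividing by the at most $4Ln$ updates gives amortized recourse at least $q/(16L)\ge k^{1/L}/(64L)$. ∎

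### 6.2 Upper Bound

We use the hierarchy of [BCG+24], with projections in place of its $k$-median subroutine.

**The algorithm.** Let $q=\max(2,\lceil k^{1/L}\rceil)$ and $k_i=k+q^i-1$. We maintain sets $A_0\subseteq A_1\subseteq\dots\subseteq A_{L+1}$, where $A_{L+1}$ consists of all points seen so far and so has cost zero.

After the $t$-th update, add the touched point to all sets. Then, for $i=L,\dots,0$, *rebuild* $A_i$ if $q^i$ divides $t$. Rebuilding replaces $A_i$ by $\min(k_i,|A_{i+1}|)$ points of $A_{i+1}$ that contain a projection of $\mathrm{Static}(I,k_i)$ onto $A_{i+1}$, where $I$ is the current instance. All sets are built in this way at time $0$. The output is $\Pi(A_0,P)$, which has at most $k_0=k$ points.

**Approximation ratio.** Let $J$ be the current instance, and let $I_i$ be the instance at the last rebuild of $A_i$. They are fewer than $q^i$ updates apart, so $\mathrm{OPT}_{k_i}(I_i)\le\mathrm{OPT}_k(J)$ by Observation 3.4. By the same observation, the cost of a set does not increase between its rebuilds.

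By Lemma 3.5, the cost of $A_i$ at its last rebuild therefore exceeds the cost of $A_{i+1}$ at its last rebuild by at most $2\alpha\,\mathrm{OPT}_k(J)$. Summing over $i$ gives $\mathrm{cost}_J(A_0)\le2\alpha(L+1)\,\mathrm{OPT}_k(J)$.

**Recourse.** After every update, $|A_i|\le k+2q^i$ for $i\le L$. For $i<L$, it follows that $|A_{i+1}\setminus A_i|\le2q^{i+1}$ at each rebuild of $A_i$, and this difference does not grow until the next one. Summing gives $|A_{i+1}\setminus A_0|\le4q^{i+1}$.

Suppose that $i<L$ is the largest index rebuilt in an update. Then $A_{i+1}$ changes by at most one point, so $A_0$ changes in $O(q^{i+1})$ points. If $A_L$ is rebuilt, then $A_0$ changes in at most $2k\le2q^L$ points. Index $i$ is rebuilt once every $q^i$ updates, so the amortized number of changes is $O(Lq)=O(Lk^{1/L})$. Lemma 3.7 transfers both guarantees to the output. ∎

## References

- [ABB+23] F. Abbasi, S. Banerjee, J. Byrka, P. Chalermsook, A. Gadekar, K. Khodamoradi, D. Marx, R. Sharma, J. Spoerhase. Parameterized approximation schemes for clustering with general norm objectives. FOCS 2023.
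- [BCF25] S. Bhattacharya, M. Costa, E. Farokhnejad. Fully dynamic $k$-median with near-optimal update time and recourse. STOC 2025. arXiv:2411.03121.
- [BCG+24] S. Bhattacharya, M. Costa, N. Garg, S. Lattanzi, N. Parotsidis. Fully dynamic $k$-clustering with fast update time and small recourse. FOCS 2024. arXiv:2408.01325.
- [CFG+24] E. Cruciani, S. Forster, G. Goranci, Y. Nazari, A. Skarlatos. Dynamic algorithms for $k$-center on graphs. SODA 2024. arXiv:2307.15557.
- [CFS26] E. Cruciani, S. Forster, A. Skarlatos. Incremental $(k,z)$-clustering on graphs. arXiv:2602.08542, 2026.
- [CKY06] M. Chrobak, C. Kenyon, N. Young. The reverse greedy algorithm for the metric $k$-median problem. Information Processing Letters, 2006.
- [CS19] D. Chakrabarty, C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. STOC 2019. arXiv:1811.05022.
- [Fan26] C. Fan. Dynamic $k$-median with worst-case update time and recourse. arXiv:2611.17296, 2026.
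- [FLNS21] H. Fichtenberger, S. Lattanzi, A. Norouzi-Fard, O. Svensson. Consistent $k$-clustering for general metrics. SODA 2021. arXiv:2011.06888.
- [FS25] S. Forster, A. Skarlatos. Dynamic consistent $k$-center clustering with optimal recourse. SODA 2025. arXiv:2412.03238.
- [LHG+24] J. Łącki, B. Haeupler, C. Grunau, V. Rozhoň, R. Jayaram. Fully dynamic consistent $k$-center clustering. SODA 2024. arXiv:2307.13747.
- [Lin72] J. Lindenstrauss. A remark on symmetric bases. Israel Journal of Mathematics, 1972.
- [LV17] S. Lattanzi, S. Vassilvitskii. Consistent $k$-clustering. ICML 2017.
- [MP03] R. Mettu, C. G. Plaxton. The online median problem. SIAM Journal on Computing, 2003.
- [MV21] Y. Makarychev, A. Vakilian. Approximation algorithms for socially fair clustering. COLT 2021.
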